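# One Timestep Suffices: Dimension-Free Posterior Sampling and Distortion–Perception Traversal from a Single Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model provides one score for each noise level. Methods that use only one level are biased, because they see the prior only after Gaussian smoothing. We prove that this bias can be removed, to any fixed per-coordinate accuracy, with a number of score evaluations that does not depend on the dimension. If the scores are Lipschitz, a learned score at one level yields the scores and the DDIM maps at lower levels. For strongly log-concave priors, and more generally under a bound on posterior covariances, the score at any one level yields posterior samples and the MMSE estimate for linear inverse problems at any positive measurement noise. One timestep therefore suffices to traverse the distortion–perception tradeoff between these two estimators. In contrast, the MAP estimate cannot be recovered from one timestep, even with exponentially small score error and unlimited evaluations. Our constants are very large, and the results are theoretical.

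## 1 Introduction

Zero-shot solvers for inverse problems combine a known likelihood with a pretrained diffusion prior. Most of them visit a whole schedule of noise levels, and they rely on the low levels for fine detail. Their outputs are judged by distortion and by perceptual quality, two criteria that conflict (Blau & Michaeli, 2018).

Zhang et al. (2026) move between these criteria in two stages. They first compute a maximum a posteriori (MAP) estimate as a surrogate for the minimum mean squared error (MMSE) estimate. They then re-noise it and sample from the posterior. Their first stage calls the model at a *single* timestep, and they observe that this is already competitive. Their analysis does not show that one timestep is enough. Their formula for the prior gradient rests on a hypothesis that holds exactly only for Gaussian priors, and their bound on the gap between MAP and MMSE is as large as their bound on the posterior spread.

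This raises a basic question: **how much of a diffusion model can be computed from one timestep?** The score at level $t$ determines the prior through Gaussian deconvolution. Deconvolution is severely ill-posed, however, and classical methods cost exponentially much in the dimension. Existing single-level samplers accept a bias that vanishes only as $t\to0$.

We show that there is no curse of dimensionality here. Fix $t$, however large, and a per-coordinate accuracy $\varepsilon$. A dimension-independent number of evaluations of the level-$t$ score gives:

- the scores and the DDIM maps at lower levels, for every distribution with Lipschitz scores (Theorems 3.3 and 3.4);
- posterior samples, the MMSE estimate, and a traversal between them, for linear inverse problems with bounded posterior covariances (Theorem 3.6 and Corollary 3.7).

To our knowledge, these are the first dimension-free guarantees of this kind. We also show that the MAP estimate is not recoverable, and that some regularity assumption is necessary (Section 4).

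The proof has two stages, both based on re-noising. The operator "denoise to level $r$, then re-noise" is a power series in $r$ with dimension-free bounds, so it can be extrapolated below $t$. This recovers conditional expectations. Signed combinations of these conditional expectations then converge to the DDIM flow, which produces samples.

## 2 Backgrounds

### 2.1 Diffusion models

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for $L^2$ norms and operator norms. The letter $\xi$ denotes a standard Gaussian vector, and $\gamma_r=\mathcal N(0,rI)$.

Let $Z\sim\mu$ on $\mathbb R^d$, and let $Z_r=Z+B_r$ for an independent Brownian motion $B$. The law of $Z_r$ is $\mu_r$, and its score is $b_r=\nabla\log\mu_r$. A variance-preserving model is a rescaling of this one, with $r=(1-\bar\alpha)/\bar\alpha$. Tweedie's formulas read

$$
b_r(z)=\frac{\mathbb E[Z\mid Z_r=z]-z}{r},\qquad
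\nabla b_r(z)=\frac{\operatorname{Cov}(Z\mid Z_r=z)}{r^2}-\frac Ir. \tag{1}
$$

In particular, $\|b_r(Z_r)\|^2\le d/r$.

The probability flow ODE is $\dot z=-\frac12b_r(z)$. Its flow $\Phi_{r\to r'}$ pushes $\mu_r$ to $\mu_{r'}$. This is the DDIM sampler when $r'<r$, and DDIM inversion when $r'>r$.

For $r\le r'$, denoising and noising define adjoint contractions between $L^2(\mu_r)$ and $L^2(\mu_{r'})$:

$$
K_{r,r'}u(z)=\mathbb E[u(Z_r)\mid Z_{r'}=z],\qquad
K_{r,r'}^*g(z)=\mathbb E\,g\big(z+\sqrt{r'-r}\,\xi\big).
$$

They act on vector fields coordinatewise.

### 2.2 Zero-shot solvers with a single timestep

We observe $Y=AX+\sigma N$, where $X\sim p$ on $\mathbb R^n$, $N$ is an independent standard Gaussian, $\sigma>0$ and $\|A\|\le1$. We take $A$ to be square, padding it with zero rows if necessary.

**Definition 2.1.** A *circuit* is a fixed finite list of instructions applied to an input vector. Each instruction creates a new vector in one of three ways: it draws a standard Gaussian, forms a linear combination of earlier vectors with fixed scalar coefficients, or applies an oracle to an earlier vector.

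The oracle is the score at one level $t$. In inverse problems, $A$ and $A^\top$ are also oracles. The same circuit runs in every dimension, with the same number of calls and linear additional work.

### 2.3 The distortion–perception tradeoff

Let $X_{\rm MMSE}=\mathbb E[X\mid Y]$ and $D^*=\|X-X_{\rm MMSE}\|^2$. An estimator $\hat X$ has distortion $\|X-\hat X\|^2$ and perception error $W_2(p,p_{\hat X})$. The MMSE estimator minimizes distortion. A posterior sample has perception error zero and distortion $2D^*$. These are the two endpoints that Zhang et al. (2026) aim to connect. The optimal frontier, which can lie lower, was characterized by Freirich et al. (2021).

## 3 Stage-wise recovery from a single timestep

The proofs for this section are in Appendices B and C.

### 3.1 Stage 1: Lower-noise scores by extrapolating the re-noising depth

Fix $T>t$. On $L^2(\mu_T)$, define the *round trip*

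$$
M_r=K_{r,T}K_{r,T}^*.
$$

This is the Markov operator that denoises from level $T$ to level $r$ and then re-noises to level $T$. If $T$ is close to $t$, round trips with $r\ge t$ can be simulated using $b_t$. Deeper round trips cannot be simulated directly, but they are nearly linear combinations of shallow ones.

**Theorem 3.1.** Let $0<t<T$, $0\le r<T$ and $\varepsilon>0$. There are finitely many levels $r_j\in[t,T)$ and real numbers $c_j$ such that, for every $d$ and every probability measure $\mu$ on $\mathbb R^d$,

$$
\Big\|M_r-\sum_jc_jM_{r_j}\Big\|\le\varepsilon .
$$

Since $K_{r,T}b_r=b_T$, the score at level $r$ solves a linear equation. Its Landweber series is

$$
b_r=K_{r,T}^*\sum_{i\ge0}(I-M_r)^i\,b_T, \tag{2}
$$

where $K_{r,T}^*$ is applied to each partial sum. The first term averages a noisy score over re-noised inputs, which is the form of the prior gradient in Zhang et al. (2026). Theorem 3.1 makes all later terms accessible. The series converges uniformly in the dimension under the Lipschitz condition common in diffusion theory (Chen et al., 2023).

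**Assumption 3.2.** For given $0<s<t$ and $\kappa,L,\delta$:

- (A.1) $\mathbb E|Z|^2\le\kappa d$;
- (A.2) $b_r$ is $L$-Lipschitz for every $r\in[s,t]$;
- (A.3) the oracle $\hat b$ is $L$-Lipschitz, and $\|\hat b(Z_t)-b_t(Z_t)\|\le\delta\sqrt d$.

Log-concavity is not required, although every log-concave law satisfies (A.2) with $L=1/s$.

**Theorem 3.3.** For every $r\in[s,t]$ and $\varepsilon>0$, there are $\delta>0$ and a circuit $\mathsf C$, depending only on $s,t,\kappa,L,r,\varepsilon$, such that under Assumption 3.2,

$$
\|\mathsf C(Z_r)-b_r(Z_r)\|\le\varepsilon\sqrt d .
$$

### 3.2 Stage 2: From conditional expectations to transport

Theorem 3.3 does not by itself give a sampler. The recovered score is accurate on $\mu_r$, but its Lipschitz constant grows rapidly as $\varepsilon\to0$. An ODE solver would feed it slightly atypical points and amplify the error.

We instead recover the whole flow by linear operations. In coordinates that move with the flow, a short denoising step $K$ is close to a positive self-adjoint operator. The unitary factor in its polar decomposition should therefore be close to composition with the flow. We approximate this factor by $Kq(K^*K)$ for a polynomial $q$. Lemma B.4 proves that products of these approximations converge at a dimension-free rate.

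**Theorem 3.4.** For every $r,r'\in[s,t]$ and $\varepsilon>0$, there are $\delta>0$ and a circuit $\mathsf C$, depending only on $s,t,\kappa,L,r,r',\varepsilon$, such that under Assumption 3.2,

$$
\|\mathsf C(Z_r)-\Phi_{r\to r'}(Z_r)\|\le\varepsilon\sqrt d .
$$

With $r=t$ and $r'=s$, the circuit turns one noisy sample into a sample whose law is within $(\varepsilon+\sqrt s)\sqrt d$ of $\mu$ in $W_2$.

### 3.3 Posterior sampling and distortion–perception traversal

**Assumption 3.5.** We have $\mathbb E|X|^2\le\kappa n$. Moreover, for every $\theta\in\mathbb R^n$ and every $Q\succeq0$ that is a polynomial in $A^\top A$, the tilt $e^{\langle\theta,x\rangle-x^\top Qx/2}p(dx)$ is normalizable and has covariance at most $\kappa I$.

By the Brascamp–Lieb inequality, a centered $\kappa^{-1}$-strongly log-concave prior satisfies this for every $A$. Multimodal priors are also allowed. For denoising and inpainting, for example, every product of laws on $[-1,1]$ satisfies it with $\kappa=1$.

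We apply Theorem 3.4 twice: to the law $\nu$ of $Y$, with flow $\Psi$, and to the law $\mu$ of $(cX,Y)$, with flow $\Phi$. For small $c$, noise erases the first block before it affects the second. The joint flow is then nearly triangular, so it can sample conditionally.

> **Algorithm 1: Posterior sampling from one timestep**
>
> **Require:** observation $Y$, small constants $c$ and $s$, and $t_*=3t$.
>
> 1. Set $Y_s=Y+\sqrt s\,\xi_0$.
> 2. Encode: $\tilde Y=\Psi_{s\to t_*}(Y_s)$.
> 3. Draw $\tilde W$ from the conditional law, under $\mu_{t_*}$, of the first block given that the second is $\tilde Y$.
> 4. Decode: $(w,y)=\Phi_{t_*\to s}(\tilde W,\tilde Y)$.
> 5. Return $w/c$.

Steps 2 and 4 use Theorem 3.4. Langevin dynamics implements step 3, and also computes the scores of $\mu_{t_*}$ and $\nu_{t_*}$ from the level-$t$ score of $p$.

**Theorem 3.6.** For all $\kappa,t,\sigma,\varepsilon>0$, there is a circuit with oracles $\nabla\log(p*\gamma_t)$, $A$ and $A^\top$ that has the following property. For every $n$ and every pair $(p,A)$ satisfying Assumption 3.5, its output $\hat X$ on input $Y$ satisfies

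$$
\mathbb E\,W_2^2\big(p_{\hat X\mid Y},\,p_{X\mid Y}\big)\le\varepsilon^2n .
$$

This remains true if the score oracle errs by at most $\delta(\sqrt n+|z|)$ at every point $z$, for some $\delta=\delta(\kappa,t,\sigma,\varepsilon)>0$.

No relation between $\sigma^2$ and $t$ is needed. The measurements may be far more precise than the only noise level the model knows.

**Corollary 3.7.** In the same setting, there are two circuits with outputs $\hat X_0$ and $\hat X_1$ such that $\|\hat X_0-X_{\rm MMSE}\|\le\varepsilon\sqrt n$. For every $\lambda\in[0,1]$, the estimator $\hat X_\lambda=(1-\lambda)\hat X_0+\lambda\hat X_1$ satisfies

$$
\|X-\hat X_\lambda\|\le\sqrt{(1+\lambda^2)D^*}+\varepsilon\sqrt n,\qquad
W_2(p,p_{\hat X_\lambda})\le(1-\lambda)\sqrt{D^*}+\varepsilon\sqrt n .
$$

## 4 Limits of a single timestep

The MAP estimate is usually regarded as the easier target. With a single timestep the order is reversed. The proofs for this section are in Appendix D.

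**Theorem 4.1.** There is an absolute constant $c>0$ such that, for all $t>0$ and $n\ge1$, there are densities $p^\pm$ on $\mathbb R^n$ with these properties:

- $\frac12I\preceq-\nabla^2\log p^\pm\preceq\frac32I$;
- their level-$t$ scores differ by at most $e^{-n}$ at every point;
- their modes are $c\sqrt{nt/(1+t)}$ apart.

Consider inpainting with prior $\gamma_1\otimes p^\pm$ and the second block missing. The observation has the same law in both cases, and one oracle is $e^{-n}$-accurate for both. The MAP estimates differ by order $\sqrt n$ for every observation, so no number of calls recovers them. Theorem 3.6 still applies to both priors.

Without regularity, even the prior cannot be recovered.

**Theorem 4.2.** For every $t>0$ there is $c_t>0$ such that, for every $n$, there are laws $p^\pm$ on $\mathbb R^n$ with second moments at most $n$, whose level-$t$ scores differ by at most $e^{-n}$ at every point, and with $W_2(p^+,p^-)\ge c_t\sqrt n$.

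## 5 Conclusion

Under regularity, one timestep of a diffusion model gives the lower-noise scores, the sampler and the posterior, with a number of evaluations independent of the dimension. It does not give the posterior mode.

**Limitations and future work.** The circuits use nested Monte Carlo estimates and large signed coefficients. Their size grows extremely fast as $\varepsilon\to0$, and we do not propose them for practical use. Some severe dependence on oracle precision is expected, since deconvolution is ill-posed even in one dimension (Carroll & Hall, 1988). Our errors are per coordinate, not in total variation. Theorem 3.6 needs uniform score accuracy, whereas Theorems 3.3 and 3.4 need only mean-square accuracy. Finally, Corollary 3.7 connects the MMSE estimator to posterior sampling and need not attain the optimal frontier.

# Appendix

Appendix A discusses earlier work and the origin of our tools. Appendix B proves Theorems 3.1, 3.3 and 3.4. Appendix C treats inverse problems, and Appendix D proves the negative results.

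## A More related works

**Single-level methods.** Plug-and-play Langevin sampling targets the posterior of a smoothed prior (Laumont et al., 2022). Half-denoising cancels the leading bias for small $t$ (Hyvärinen, 2024; Beyler & Bach, 2025). Daras et al. (2024) reach lower noise levels by training with a consistency loss. Our results hold at fixed $t$ and involve no further training. Theorem 3.3 of Zhang et al. (2026) assumes a Gaussian denoising posterior with constant covariance. By (1), this makes $b_t$ affine, and hence makes the prior Gaussian.

**Methods with more information.** With access to many noise levels, Bruna and Han (2024) give guarantees for posterior sampling, and Pesme et al. (2025) give guarantees for MAP estimation. For general priors, posterior sampling is cryptographically hard (Gupta et al., 2024). Zilberstein et al. (2026) traverse the tradeoff with flow maps and prove optimality in a Gaussian model. Bizeul (2027) proves dimension-free polynomial approximation under strong log-concavity. That suggests a route through moments, but the number of coefficients would be a power of the dimension that grows with the accuracy.

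**Tools.** Extrapolation in the noise variance goes back to Cook and Stefanski (1994). Theorem 3.1 instead extrapolates the correlation of two noises at fixed variance, and is close in spirit to analytic arguments in population recovery (De et al., 2020). The round trip is the kernel of the proximal sampler (Lee et al., 2021). Lemma B.2 is the log-convexity method of Agmon and Nirenberg (1967); its log-concave case is due to Klartag and Putterman (2021). The iteration behind (2) is Landweber's (1951). Odd polynomials are a classical way to compute polar factors (Björck & Bowie, 1971). Triangular maps arise from anisotropic scaling in Carlier et al. (2010). The transport argument in Lemma C.1 follows Kim and Milman (2012) and Mikulincer and Shenfeld (2023).

## B Theoretical analysis for the two stages

### B.1 Assumptions and lemmas

**Lemma B.1.** Suppose each oracle $F$ of a circuit is $\Lambda$-Lipschitz, with $|F(0)|\le\Lambda\sqrt d$. The following hold with a constant $C$ that depends only on the circuit and $\Lambda$.

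(a) The output is $C$-Lipschitz in the input and the Gaussian draws. Its mean $g(z)$ is $C$-Lipschitz, with $|g(0)|\le C\sqrt d$. Its mean squared deviation from $g(z)$ is at most $Cd$.

(b) Replace each call $F(x)$ by a call with fresh randomness whose root mean square error is at most $\delta(\sqrt d+|x|)$ for every $x$, where $\delta\le1$. On input $z$, the output changes by at most $C\delta(\sqrt d+|z|)$ in root mean square.

*Proof.* Use induction on the instructions. Each one multiplies the Lipschitz constant, the bound on the size of the vectors, and the accumulated error by a bounded factor. In (b), a call also adds an error of at most $C\delta(\sqrt d+|z|)$. The deviation bound follows from the Lipschitz bound and $\mathbb E|\xi|^2=d$. ∎

All our oracles satisfy the hypothesis, because $|F(0)|\le\|F(V)\|+\operatorname{Lip}(F)\|V\|$ for any random vector $V$.

Except in Section B.2, we now impose Assumption 3.2. Increase $L$ so that $L\ge1/s$, and put

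$$
T=t+\frac1{2L},\qquad\Lambda=2L .
$$

For $0<h\le T-t$, the law of $Z_t$ given $Z_{t+h}$ is $(1/h-L)$-strongly log-concave. The Brascamp–Lieb inequality and (1), applied to $\mu_t$, give $\nabla b_{t+h}\preceq\frac{L}{1-Lh}I$. Also $\nabla b_r\succeq-I/r$ always holds. Hence $b_r$ is $\Lambda$-Lipschitz for all $r\in[s,T]$.

**Regularity.** The laws of $Z$ given $Z_r=z$ form an exponential family with bounded covariance, so they are uniformly sub-Gaussian about their means. Thus all spatial derivatives of $b_r$ of positive order are bounded.

Let $\mathcal S$ be the space of smooth functions whose derivatives of positive order are bounded. It is dense in every $L^2(\mu_r)$, and it is preserved by composition with the flow. It is also preserved by $K_{r,r'}$, which is the transition operator of the reverse SDE with drift $b$. These facts justify the differentiations and integrations by parts below. The higher derivative bounds may depend on $d$, but they enter no estimate.

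**The moving frame.** Let $\mathcal H=L^2(\mu_s)$. The map $U_ru=u\circ\Phi_{s\to r}$ is unitary from $L^2(\mu_r)$ to $\mathcal H$. With $F_r=\nabla\Phi_{s\to r}$, define

$$
a_r(f,g)=\int\langle\nabla U_r^{-1}f,\nabla U_r^{-1}g\rangle\,d\mu_r
=\int\langle F_r^{-\top}\nabla f,F_r^{-\top}\nabla g\rangle\,d\mu_s ,
$$

and write $a_r(f)=a_r(f,f)$. Since $\partial_rF_r^{-\top}=\frac12(\nabla b_r\circ\Phi_{s\to r})F_r^{-\top}$, we have

$$
|\partial_ra_r(f)|\le\Lambda\,a_r(f). \tag{3}
$$

These closed forms share the domain $H^1(\mu_s)$. Let $\mathcal L_r\succeq0$ be the associated self-adjoint operators. For $u\in\mathcal S$, we have $\mathcal L_rU_ru=-U_r(\Delta u+b_r\cdot\nabla u)$.

Let $u_\tau=K_{r,\tau}u$ with $u\in\mathcal S$. Both $u_\tau\mu_\tau$ and $\mu_\tau$ solve the heat equation, so $\partial_\tau u_\tau=\frac12\Delta u_\tau+b_\tau\cdot\nabla u_\tau$. Therefore $v_\tau=U_\tau u_\tau$ satisfies

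$$
\dot v_\tau=-\tfrac12\mathcal L_\tau v_\tau. \tag{4}
$$

Below, each function is measured in $L^2$ at its own noise level. The squared estimates for vector fields follow by summing over coordinates.

**Lemma B.2.** Let $s\le r<r+h\le T$, $u\in\mathcal S$ and $\theta=(1+Te^{\Lambda T}/h)^{-1}$. Then:

1. $\|u\|^2-\|K_{r,r+h}u\|^2\le he^{\Lambda T}\|\nabla u\|^2$;
2. $h\|\nabla K_{r,r+h}u\|^2\le e^{\Lambda T}\|u\|^2$;
3. $\|K_{r,r+h}u\|\le\|u\|^{1-\theta}\|K_{r,T}u\|^\theta$.

The third inequality holds for all $u\in L^2(\mu_r)$.

*Proof.* Assume $u\ne0$. Put $N=\|v_\tau\|^2$ and $E=a_\tau(v_\tau)$. Gaussian convolution is injective, so $N>0$. By (3), (4) and Cauchy–Schwarz,

$$
N'=-E,\qquad E'\le\Lambda E-\|\mathcal L_\tau v_\tau\|^2\le\Lambda E-E^2/N .
$$

So $e^{-\Lambda\tau}E$ is nonincreasing. Together with $N(r)-N(r+h)=\int_r^{r+h}E$, this gives the first two claims.

The function $e^{-\Lambda\tau}E/N$ is also nonincreasing. Hence

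$$
\log\frac{N(r)}{N(T)}=\int_r^T\frac EN\le\frac1\theta\int_r^{r+h}\frac EN=\frac1\theta\log\frac{N(r)}{N(r+h)} .
$$

This is the third claim, which extends by density. ∎

**Lemma B.3.** Let $r\in[s,T)$ and $R_{r,k}=K_{r,T}^*\sum_{i<k}(I-M_r)^i$. There is a sequence $\varepsilon_k\to0$, depending only on $r,T,\Lambda$, such that for all $u\in\mathcal S$,

$$
\|u-R_{r,k}K_{r,T}u\|^2\le\varepsilon_k\big(\|u\|^2+\|\nabla u\|^2\big).
$$

*Proof.* Write $K=K_{r,T}$. The error is $e=(I-K^*K)^ku$. The spectral theorem gives

$$
\|e\|\le\|u\|,\qquad\|e\|^2\le\langle u,e\rangle,\qquad\|Ke\|\le k^{-1/2}\|u\| .
$$

Let $K_h=K_{r,r+h}$. Since $0\preceq I-K_h^*K_h\preceq I$, we have $\|(I-K_h^*K_h)u\|^2\le\|u\|^2-\|K_hu\|^2$. Lemma B.2 now gives

$$
\|e\|^2\le\langle(I-K_h^*K_h)u,e\rangle+\langle K_hu,K_he\rangle
\le\sqrt{he^{\Lambda T}}\,\|\nabla u\|\,\|u\|+k^{-\theta/2}\|u\|^2 .
$$

Choose $h$ small, and then $k$ large. ∎

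**Lemma B.4.** Let $s\le r<r'\le T$ and $\varepsilon>0$. There are a polynomial $q$ and a partition $r=r_0<\dots<r_m=r'$, depending only on $r,r',T,\Lambda,\varepsilon$, with the following property. Put

$$
K_j=K_{r_{j-1},r_j},\qquad V_j=K_j\,q(K_j^*K_j),\qquad V=V_m\cdots V_1 .
$$

Then for all $u\in\mathcal S$,

$$
\|Vu-u\circ\Phi_{r'\to r}\|\le\varepsilon\|\nabla u\|_{L^2(\mu_r)},\qquad
\|V^*u-u\circ\Phi_{r\to r'}\|\le\varepsilon\|\nabla u\|_{L^2(\mu_{r'})} .
$$

*Proof.* Use a uniform partition with step $h$, and assume $\omega:=e^{\Lambda h}-1\le\frac12$. In the moving frame, composition with the flow is the identity of $\mathcal H$. We mark operators transferred to this frame with a tilde.

*Step 1: one denoising step is nearly self-adjoint.* Consider a step $[\rho,\rho+h]$ with operator $\tilde K$. Put

$$
S=e^{-h\mathcal L_\rho/2},\qquad\Theta=(I-S)^{1/2}.
$$

For $f\in\mathcal S$, let $v_\tau$ solve (4) with $v_\rho=f$. For $g\in\mathcal H$, let $g_\tau=e^{-(\rho+h-\tau)\mathcal L_\rho/2}g$. Differentiating $\langle v_\tau,g_\tau\rangle$ gives

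$$
\langle(\tilde K-S)f,g\rangle=-\frac12\int_\rho^{\rho+h}(a_\tau-a_\rho)(v_\tau,g_\tau)\,d\tau .
$$

By (3), the integrand is at most $\omega\sqrt{a_\rho(v_\tau)a_\rho(g_\tau)}$ in absolute value. Set $\ell^2=\|f\|^2-\|\tilde Kf\|^2=\int a_\tau(v_\tau)\,d\tau$. Then

$$
\int a_\rho(v_\tau)\,d\tau\le2\ell^2,\qquad
\int a_\rho(g_\tau)\,d\tau=\langle(I-S^2)g,g\rangle\le2\|\Theta g\|^2 .
$$

Thus $|\langle(\tilde K-S)f,g\rangle|\le\omega\ell\|\Theta g\|$. Taking $g=f$ yields

$$
\ell^2\le2\langle f-\tilde Kf,f\rangle\le2\|\Theta f\|^2+\ell\|\Theta f\| ,
$$

so $\ell\le2\|\Theta f\|$. We conclude that $|\langle(\tilde K-S)f,g\rangle|\le2\omega\|\Theta f\|\|\Theta g\|$. By density and the Riesz representation theorem,

$$
\tilde K=S+\Theta\,\Xi_0\,\Theta,\qquad\|\Xi_0\|\le2\omega. \tag{5}
$$

*Step 2: the polynomial.* Fix $\eta\in(0,1)$, and let

$$
\psi(x)=\frac{\int_0^x(1-v^2)^k\,dv}{\int_0^1(1-v^2)^k\,dv}.
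$$

For large $k$, we have $1-\psi(x)\le\eta\log(1/x)$ on $(0,1]$. This is immediate for $x\le x_0:=e^{-1/\eta}$. For $x\ge x_0$, it follows from $1-\psi(x)\le(k+1)(1-x_0^2)^k(1-x)$.

The polynomial $\varphi(x)=\eta x+(1-\eta)\psi(x)$ is odd, so we can define $q$ by $\varphi(x)=xq(x^2)$. On $(0,1]$,

$$
\eta(1-x)\le1-\varphi(x)\le\min\{1,\,2\eta\log(1/x)\}.
$$

Therefore $G=I-\varphi(S)$ satisfies

$$
\eta\,\Theta^2\preceq G\preceq I,\qquad\langle Gf,f\rangle\le\eta h\,a_\rho(f). \tag{6}
$$

The operators $S$ and $\Theta$ are commuting contractions. By (5), a product of $i$ factors, each equal to $\tilde K$ or $\tilde K^*$, has the form $S^i+\Theta\Xi\Theta$ with $\|\Xi\|\le(1+2\omega)^i-1$. Hence $\tilde V_j=\varphi(S)+\Theta\Xi_1\Theta$ with $\|\Xi_1\|\le C_\varphi\omega$. Choose $h$ so that $C_\varphi\omega\le\eta/2$. By (6), we can then write

$$
\tilde V_j=I-G^{1/2}(I-\Xi_2)G^{1/2},\qquad\|\Xi_2\|\le\tfrac12. \tag{7}
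$$

*Step 3: squared errors add.* Let $g\in\mathcal H$ and $f\in\mathcal S$. Put

$$
x=G^{1/2}(g-f),\qquad y=G^{1/2}f,\qquad w=(I-\Xi_2)(x+y).
$$

Then $\tilde V_jg-f=g-f-G^{1/2}w$. Since $G\preceq I$,

$$
\|\tilde V_jg-f\|^2\le\|g-f\|^2+\|w-x\|^2-\|x\|^2 .
$$

Now $w-x=(I-\Xi_2)y-\Xi_2x$, so $\|w-x\|^2\le\frac92\|y\|^2+\frac12\|x\|^2$. With (6), this gives

$$
\|\tilde V_jg-f\|^2\le\|g-f\|^2+5\eta h\,a_{r_{j-1}}(f).
$$

Iterate from $g=f=U_ru$ and use (3). The result is

$$
\|\tilde Vf-f\|^2\le5\eta Te^{\Lambda T}\|\nabla u\|^2_{L^2(\mu_r)} ,
$$

which is the first claim for small $\eta$. The adjoints $\tilde V_j^*$ also have the form (7). Iterating them in reverse order from $f=U_{r'}u$ gives the second claim. ∎

### B.2 Proof of Theorem 3.1

Let $g\in L^2(\mu_T)$. Let $\xi,\xi'$ be standard Gaussian vectors with correlation $r/T$, independent of $Z$. Then

$$
\langle g,M_rg\rangle=\|K_{r,T}^*g\|^2=\mathbb E\big[g(Z+\sqrt T\xi)\,g(Z+\sqrt T\xi')\big].
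$$

Conditionally on $Z$, expand $\xi\mapsto g(Z+\sqrt T\xi)$ in Hermite polynomials. Let $w_k$ be the expected squared norm of its degree-$k$ part. These numbers do not depend on $r$. Mehler's formula gives

$$
\langle g,M_rg\rangle=\sum_{k\ge0}(r/T)^kw_k,\qquad w_k\ge0,\qquad\sum_kw_k=\|g\|^2 .
$$

The operators are self-adjoint, so

$$
\Big\|M_r-\sum_jc_jM_{r_j}\Big\|\le\sup_{k\ge0}\Big|(r/T)^k-\sum_jc_j(r_j/T)^k\Big| .
$$

The right side involves neither $\mu$ nor $d$. It remains to show that the sequences $(x^k)_{k\ge0}$, for $x\in[t/T,1)$, span a dense subspace of the space $c_0$ of null sequences. If an element of the dual space $\ell^1$ annihilates them all, its power series vanishes on an interval, so the element is zero. The Hahn–Banach theorem completes the proof. ∎

### B.3 Proof of Theorem 3.3

Fix $s,t,\kappa,L$. An *instance* is a triple $(d,\mu,\hat b)$ satisfying Assumption 3.2 for some $\delta\le1$. A *field* $f$ assigns a map $\mathbb R^d\to\mathbb R^d$ to each instance. We work with fields for which the seminorm

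$$
[f]_r=\lim_{\delta\downarrow0}\ \sup\big\{d^{-1/2}\|f\|_{L^2(\mu_r)}:\text{instances with score error at most }\delta\sqrt d\big\}
$$

is finite. Operators act on each instance separately. An operator bound that is uniform over instances also holds for these seminorms.

Let $\mathcal U$ be the vector space of means of circuits. Let $\mathcal C_r$ be the closure of $K_{r,T}^*\mathcal U$ under $[\cdot]_r$. The identity field $\mathrm{id}$ belongs to every $\mathcal C_r$.

Adding Gaussian noise is a circuit operation, so $K_{r,T}^*\mathcal U\subset\mathcal U$. By Lemma B.1(a), averaging independent runs of a circuit approximates its mean. Consequently:

> (★) If $f\in\mathcal C_r$ and $\varepsilon>0$, there are $\delta>0$ and a circuit $\mathsf C$ with $\|\mathsf C(Z_r)-f(Z_r)\|\le\varepsilon\sqrt d$ on all instances with score error at most $\delta\sqrt d$.

*Step 1: shallow round trips preserve $\mathcal C_T$.* The law of $Z_t$ given $Z_T=z$ has score $D_z(x)=b_t(x)+2L(z-x)$. For $h\le1/(2L)$, run

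$$
x_0=z,\qquad x_{i+1}=x_i+h\big(\hat b(x_i)+2L(z-x_i)\big)+\sqrt{2h}\,\xi_i .
$$

The update is $(1-Lh)$-Lipschitz in $x_i$.

Take $z=Z_T$. Couple the iteration synchronously with the stationary diffusion $dx^*=D_z(x^*)\,d\tau+\sqrt2\,dB$, started at $Z_t$ and driven by fresh noise. Marginally, $x_\tau^*\sim\mu_t$. The drift $D_z$ is $3L$-Lipschitz, and integration by parts gives $\|D_z(x_\tau^*)\|^2\le3Ld$. So $x^*$ moves by at most $3\sqrt{hd}$ in $L^2$ during one step. The errors $e_i=\|x_i-x_{ih}^*\|/\sqrt d$ satisfy

$$
e_{i+1}\le(1-Lh)e_i+h\delta+9Lh^{3/2},
$$

and hence

$$
e_i\le(1-Lh)^i\sqrt{T-t}+\delta/L+9\sqrt h. \tag{8}
$$

Let $\rho\in[t,T]$ and $a=(\rho-t)/(T-t)$. The Brownian bridge formula gives

$$
M_\rho g(z)=\mathbb E\Big[g\Big((1-a)Z_t+az+\sqrt{(1-a^2)(T-t)}\,\xi\Big)\,\Big|\,Z_T=z\Big].
$$

If $g\in\mathcal U$, replacing $Z_t$ by $x_i$ produces another element of $\mathcal U$. The $L^2(\mu_T)$ error is at most $\operatorname{Lip}(g)\,e_i\sqrt d$. By (8), $M_\rho g\in\mathcal C_T$. Since $M_\rho$ is a contraction, $M_\rho\mathcal C_T\subset\mathcal C_T$.

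*Step 2: closure under all noising and denoising steps.* Theorem 3.1 extends the last inclusion to every $\rho\in[s,T]$. Since $K_{r,T}K_{r,T}^*=M_r$, we obtain $K_{r,T}\mathcal C_r\subset\mathcal C_T$. We claim that for $s\le r<r'\le T$,

$$
K_{r,r'}^*\,\mathcal C_{r'}\subset\mathcal C_r,\qquad K_{r,r'}\,\mathcal C_r\subset\mathcal C_{r'}. \tag{9}
$$

The first inclusion follows from the definition. The second is already proved for $r'=T$. For $r'<T$, apply Lemma B.3 at level $r'$ to $K_{r,r'}u$, and bound the gradient by Lemma B.2(2). By density of $\mathcal S$,

$$
\|K_{r,r'}-R_{r',k}K_{r,T}\|\longrightarrow0
$$

uniformly over instances. Each $R_{r',k}K_{r,T}$ maps $\mathcal C_r$ into $\mathcal C_{r'}$, which proves (9).

*Step 3: the score.* Tweedie's formula gives

$$
b_T=\frac{K_{t,T}\,\mathrm{id}-\mathrm{id}}{T-t}\in\mathcal C_T .
$$

We also have $K_{r,T}b_r=b_T$, $\|b_r\|^2\le d/r$ and $\sum_i\|\nabla(b_r)_i\|^2\le\Lambda^2d$. By Lemma B.3, $R_{r,k}b_T\to b_r$ in $[\cdot]_r$. So $b_r\in\mathcal C_r$, and (★) applies. ∎

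### B.4 Proof of Theorem 3.4

The case $r=r'$ is trivial. Let $r<r'$, and take $V$ from Lemma B.4. By (9), $V\mathrm{id}\in\mathcal C_{r'}$ and $V^*\mathrm{id}\in\mathcal C_r$. Each coordinate of $\mathrm{id}$ has a gradient of length one, so

$$
[V\mathrm{id}-\Phi_{r'\to r}]_{r'}\le\varepsilon,\qquad[V^*\mathrm{id}-\Phi_{r\to r'}]_r\le\varepsilon .
$$

As $\varepsilon$ is arbitrary, $\Phi_{r'\to r}\in\mathcal C_{r'}$ and $\Phi_{r\to r'}\in\mathcal C_r$. Statement (★) gives circuits for both directions. ∎

## C Theoretical analysis for inverse problems

### C.1 Assumptions and lemmas

We impose Assumption 3.5 and take $c\le1$. We use two published results. Suppose a density $\pi$ on $\mathbb R^n$ has a $\beta$-Lipschitz score and satisfies the log-Sobolev inequality

$$
\mathrm{KL}(q\|\pi)\le\frac1{2\alpha}\mathbb E_q|\nabla\log(q/\pi)|^2 .
$$

Then $W_2^2(q,\pi)\le\frac2\alpha\mathrm{KL}(q\|\pi)$ (Otto & Villani, 2000). Moreover, the laws $q_k$ of the unadjusted Langevin algorithm with step $h\le\alpha/(4\beta^2)$ satisfy (Vempala & Wibisono, 2019)

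$$
\mathrm{KL}(q_k\|\pi)\le e^{-\alpha hk}\,\mathrm{KL}(q_0\|\pi)+8hn\beta^2/\alpha .
$$

**Lemma C.1.** Let $\pi$ be a smooth density with a $\beta$-Lipschitz score. Suppose all its tilts by $e^{\langle\theta,x\rangle-a|x|^2/2}$, with $a\ge0$, have covariance at most $\kappa'I$. Then the Langevin algorithm started from $\gamma_1$ achieves

$$
W_2(q_k,\pi)\le\varepsilon\big(\sqrt n+|\nabla\log\pi(0)|\big)
$$

with $h$ and $k$ depending only on $\beta,\kappa',\varepsilon$.

*Proof.* Let $r_1=1/(2\beta)$. The Hessian of $\log(\pi*\gamma_r)$ is a conditional mean of $\nabla^2\log\pi$ plus a covariance, so it is at least $-\beta I$. As in Section B.1, it is at most $2\beta I$ for $r\le r_1$. By (1), it is at most $(\kappa'/r^2-1/r)I$ for all $r>0$.

Grönwall's inequality shows that the flow from level $R\ge r_1$ to level $0$ has Lipschitz constant at most $C/\sqrt R$, where $C^2=r_1e^{1+\kappa'/r_1}$. The image of $\gamma_R$ under this flow satisfies the log-Sobolev inequality with $\alpha=C^{-2}$. Since $W_2(\gamma_R,\pi*\gamma_R)$ is bounded in $R$, these images converge to $\pi$ as $R\to\infty$. So $\pi$ satisfies the same inequality. In particular,

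$$
\mathrm{KL}(\gamma_1\|\pi)\le\alpha^{-1}\big((1+\beta)^2n+|\nabla\log\pi(0)|^2\big).
$$

The two cited results finish the proof. ∎

Both $\mu_r$ and $\nu_r$ are laws of the form $JX+\Sigma_r^{1/2}\xi$, with $\|J\|^2\le2$:

- for $\mu_r$, take $J=\binom{cI}{A}$ and $\Sigma_r=\operatorname{diag}(rI,(\sigma^2+r)I)$;
- for $\nu_r$, take $J=A$ and $\Sigma_r=(\sigma^2+r)I$.

The score at $z$ and its Jacobian are

$$
\Sigma_r^{-1}\big(J\,\mathbb E[X\mid z]-z\big),\qquad
\Sigma_r^{-1}J\operatorname{Cov}(X\mid z)J^\top\Sigma_r^{-1}-\Sigma_r^{-1}. \tag{10}
$$

So $\mu$ and $\nu$ satisfy (A.1) and (A.2) on $[s,t_*]$, with constants $2\kappa+\sigma^2$ and $1/s+2\kappa/s^2$. The score of $\nu_r$ is also $(\sigma^{-2}+\kappa\sigma^{-4})$-Lipschitz for every $r\ge0$.

**Lemma C.2.** For every $\delta>0$, circuits with the oracles of Theorem 3.6 compute the scores of $\mu_{t_*}$ and $\nu_{t_*}$ at every $z$, with root mean square error at most $\delta(\sqrt n+|z|)$. A circuit whose oracle is the score of $\mu_{t_*}$ performs step 3 of Algorithm 1 with $W_2$ error at most $\delta(\sqrt n+|\tilde Y|)$.

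*Proof.* Let $X_t=X+\sqrt t\,\xi$. Tilt the joint law of $(X,X_t)$ by $e^{\langle\theta,X_t\rangle-X_t^\top QX_t/2}$, with $Q$ as in Assumption 3.5. The new marginal of $X$ is a tilt of $p$ with matrix $Q(I+tQ)^{-1}$, which is again a polynomial in $A^\top A$. Given $X$, the vector $X_t$ is Gaussian with mean $(I+tQ)^{-1}(X+t\theta)$ and covariance $t(I+tQ)^{-1}$. Under the tilt, therefore,

$$
\operatorname{Cov}(X_t)\preceq(\kappa+t)I. \tag{11}
$$

Put $\Gamma=\Sigma_{t_*}-tJJ^\top$, so that $tI\preceq\Gamma\preceq(3t+\sigma^2)I$. The level-$t_*$ law is that of $JX_t+\Gamma^{1/2}\xi'$, with $\xi'$ independent. Its score is $\Gamma^{-1}(J\,\mathbb E[X_t\mid z]-z)$. The conditional law of $X_t$ has the Lipschitz score

$$
x\mapsto\nabla\log(p*\gamma_t)(x)+J^\top\Gamma^{-1}(z-Jx),
$$

whose value at $0$ has length $O(\sqrt n+|z|)$.

With $Q_0=J^\top\Sigma_{t_*}^{-1}J$, we have $J^\top\Gamma^{-1}J=(I-tQ_0)^{-1}Q_0$, which is a polynomial in $A^\top A$. By (11), Lemma C.1 applies. Averaging independent Langevin runs then approximates $\mathbb E[X_t\mid z]$. Finally, Lemma B.1(b) lets us replace $\Gamma^{-1}$ by a truncated Neumann series, which uses only $A$ and $A^\top$.

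The law in step 3 is the conditional law of $cX$, convolved with $\gamma_{t_*}$. The computation behind (11) bounds the covariance of its isotropic tilts by $(\kappa+t_*)I$. Its score is the first block of the score of $\mu_{t_*}$. So Lemma C.1 applies again. ∎

**Lemma C.3.** For every $\varepsilon>0$, there are $c$ and $s$, depending only on $\kappa,t,\sigma,\varepsilon$, such that the output $X^\circ$ of Algorithm 1, with all steps exact, satisfies

$$
\mathbb E\,W_2^2(p_{X^\circ\mid Y},p_{X\mid Y})\le\varepsilon^2n .
$$

*Proof.* Take $0<\rho_0<R$ with $c^2R\le t_*$, and set $s=c^2\rho_0$. Realize step 3 as $\tilde W=c\tilde X+\sqrt{t_*}\,\xi$. Here $\tilde X$ is drawn from the law of $X$ given $Y_{t_*}=\tilde Y$, and $\xi$ is fresh. Then

$$
(w_r,y_r):=\Phi_{t_*\to r}(\tilde W,\tilde Y)\sim\mu_r .
$$

Write $(W_r,Y_r)$ for the noised version of $(cX,Y)$. Define the functions $m_r=\mathbb E[X\mid W_r,Y_r]$ and $m_r^Y=\mathbb E[X\mid Y_r]$.

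*Step 1: the second block returns close to $Y$.* Given $Y_r$, all linear tilts of the law of $X$ have covariance at most $\kappa I$. This law is therefore sub-Gaussian with variance proxy $\kappa$. The Donsker–Varadhan inequality and the Gaussian channel bound on mutual information give

$$
\|m_r-m_r^Y\|^2\le2\kappa\,I(X;W_r\mid Y_r)\le\kappa^2c^2n/r .
$$

By (10), $y_r$ solves the flow equation of $\nu$ up to a forcing term of norm at most $\kappa c\sqrt{n/r}/(2\sigma^2)$. This bound is integrable at $r=0$.

The exact solution $y_r'=\Psi_{s\to r}(Y_s)$ agrees with $y_r$ at $r=t_*$. Grönwall's inequality gives $\|y_r-y_r'\|\le Cc\sqrt n$, where $C$ depends only on $\kappa,t,\sigma$. Also,

$$
\|y_r'-Y\|\le\sqrt{sn}+\frac12\int_s^r\sqrt{n/\tau}\,d\tau=\sqrt{rn}.
$$

Hence, for $s\le r\le c^2R$,

$$
\|y_r-Y\|\le(C+\sqrt R)\,c\sqrt n. \tag{12}
$$

*Step 2: the first block at high noise.* Put $x_\rho=w_r/c$, where $r=c^2\rho$. By (10),

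$$
\frac d{d\rho}\frac{x_\rho}{\sqrt\rho}=-\frac{m_r(w_r,y_r)}{2\rho^{3/2}}. \tag{13}
$$

At $\rho=t_*/c^2$, we have $x_\rho=\tilde X+\sqrt\rho\,\xi$. Both $\tilde X$ and $m_r(w_r,y_r)$ have norm at most $\sqrt{\kappa n}$. Integrating (13) gives $\|x_R-\sqrt R\,\xi\|\le\sqrt{\kappa n}$.

*Step 3: comparison with the posterior flow.* Draw $X'$ from $p_{X\mid Y}$, conditionally independently of everything else. Set $x_R'=X'+\sqrt R\,\xi$. Given $Y$, its law is $p_{X\mid Y}*\gamma_R$, and $\|x_R-x_R'\|\le2\sqrt{\kappa n}$.

Let $x_\rho'$ follow the probability flow of $p_{X\mid Y}$. It solves (13) with $m_r(w_r,y_r)$ replaced by $\bar m_\rho(x_\rho',Y)$, where

$$
\bar m_\rho(x,y)=\mathbb E[X\mid W_r/c=x,\ Y=y].
$$

By Assumption 3.5, $\bar m_\rho$ is $(\kappa/\rho)$-Lipschitz in $x$ and $(\kappa/\sigma^2)$-Lipschitz in $y$. The tower property gives $m_r=\mathbb E[\bar m_\rho(W_r/c,Y)\mid W_r,Y_r]$. Since $(w_r,y_r)\sim\mu_r$, it follows that

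$$
\|m_r(w_r,y_r)-\bar m_\rho(x_\rho,y_r)\|\le\kappa\sigma^{-2}\sqrt{rn}.
$$

Combining this with (12), for $\rho_0\le\rho\le R$ we get

$$
\|m_r(w_r,y_r)-\bar m_\rho(x_\rho,Y)\|\le C_Rc\sqrt n ,
$$

where $C_R$ depends only on $R,\kappa,t,\sigma$. So $e_\rho=\|x_\rho-x_\rho'\|/\sqrt{\rho n}$ satisfies

$$
e_\rho\le2\sqrt{\kappa/R}+\frac{C_Rc}{\sqrt{\rho_0}}+\int_\rho^R\frac{\kappa\,e_v}{2v^2}\,dv .
$$

Apply Grönwall's inequality. We have $X^\circ=x_{\rho_0}$, and $x_{\rho_0}'$ has conditional law $p_{X\mid Y}*\gamma_{\rho_0}$. Therefore

$$
\Big(\tfrac1n\,\mathbb E\,W_2^2(p_{X^\circ\mid Y},p_{X\mid Y})\Big)^{1/2}
\le\sqrt{\rho_0}+e^{\kappa/(2\rho_0)}\Big(2\sqrt{\kappa\rho_0/R}+C_Rc\Big).
$$

Choose $\rho_0$ small, then $R$ large, and then $c$ small. ∎

### C.2 Proof of Theorem 3.6

Fix $c$ and $s$ by Lemma C.3, with accuracy $\varepsilon/4$. First allow the exact scores of $\mu_{t_*}$ and $\nu_{t_*}$ as oracles, treating a vector in $\mathbb R^{2n}$ as a pair of vectors in $\mathbb R^n$.

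Theorem 3.4 gives circuits for steps 2 and 4, and Lemma C.2 gives one for step 3. Let $\varepsilon_i\sqrt n$ be the error of the circuit for step $i$ on its exact input, using a conditionally optimal coupling in step 3. Let $\Lambda_i$ be its Lipschitz constant. The composed circuit can be coupled with $X^\circ$, for the same $Y$, with $L^2$ error at most

$$
c^{-1}\big(\varepsilon_4+\Lambda_4\varepsilon_3+\Lambda_4(1+\Lambda_3)\varepsilon_2\big)\sqrt n .
$$

Choose the circuits in the order 4, 3, 2, so that this is at most $\varepsilon\sqrt n/4$.

Next, replace the two exact scores by the circuits of Lemma C.2. By Lemma B.1(b), sufficiently accurate replacements add at most $\varepsilon\sqrt n/4$. Apply Lemma B.1(b) once more to the resulting circuit. It shows that a sufficiently small uniform error in the level-$t$ oracle adds at most $\varepsilon\sqrt n/4$. None of these choices depends on $n$, $p$ or $A$. ∎

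### C.3 Proof of Corollary 3.7

Use Theorem 3.6 with accuracy $\varepsilon/2$. Let $\hat X_1$ be one run, and let $\hat X_0$ be the average of $k$ further runs. The posterior covariance is at most $\kappa I$, so

$$
\|\hat X_0-X_{\rm MMSE}\|\le\Big(\frac\varepsilon2+\frac{\sqrt\kappa+\varepsilon/2}{\sqrt k}\Big)\sqrt n\le\varepsilon\sqrt n
$$

for large $k$.

Given $Y$, couple $\hat X_1$ optimally with an exact posterior sample $X'$, independently of $X$. Then $\hat X_\lambda$ is within $\varepsilon\sqrt n$ of $X_\lambda=(1-\lambda)X_{\rm MMSE}+\lambda X'$. Conditional independence gives $\|X-X_\lambda\|^2=(1+\lambda^2)D^*$. Finally, $X'\sim p$ and $\|X'-X_\lambda\|=(1-\lambda)\sqrt{D^*}$. ∎

## D Theoretical analysis for the negative results

### D.1 Proof of Theorem 4.1

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Let $F(u)=u_1\chi(|u|)$. Then $|F|\le1$. The gradient of $F$ and the operator norm of its Hessian are bounded by an absolute constant $C_0\ge2$. Put

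$$
v=\frac t{1+t},\qquad R^2=e^{-5}vn,\qquad f(x)=\frac{R^2}{2C_0}F(x/R),\qquad p^\pm\propto e^{\pm f}\gamma_1 .
$$

The Hessian of $f$ has norm at most $\frac12$, which gives the curvature bounds. The function $f$ is linear on $\{|x|\le R/2\}$, so the modes are $\pm\frac R{2C_0}e_1$.

Let $G_z=\mathcal N(z/(1+t),vI)$. The ratio $(p^\pm*\gamma_t)(z)/\gamma_{1+t}(z)$ is proportional to $\mathbb E_{G_z}e^{\pm f}$. So each level-$t$ score differs from that of $\gamma_{1+t}$ by

$$
\pm\frac1{1+t}\,\frac{\mathbb E_{G_z}[e^{\pm f}\nabla f]}{\mathbb E_{G_z}e^{\pm f}} .
$$

We have $|f|\le R^2/4$ and $|\nabla f|\le\frac R2\mathbf 1_{\{|x|\le R\}}$. The ball of radius $R$ has volume at most $(2\pi eR^2/n)^{n/2}$. Hence, for every $z$,

$$
G_z(|x|\le R)\le\Big(\frac{eR^2}{vn}\Big)^{n/2}=e^{-2n}.
$$

The two scores therefore differ by at most $Re^{R^2/2}e^{-2n}\le e^{-n}$. ∎

### D.2 Proof of Theorem 4.2

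Let $k(x,z)=\gamma_t(z-x)/\gamma_{1+t}(z)$, which is an entire function of $x$. For real $x$ with $|x|\le\sqrt n$ and complex $\zeta$ with $|\zeta|\le2$,

$$
|k(\zeta x,z)|\le\Big(\frac{1+t}t\Big)^{n/2}\exp\Big(-\frac{|z|^2}{2t(1+t)}+\frac{2|z|\sqrt n+2n}t\Big).
$$

Differentiating in $z$ adds a factor of size $O_t(|z|+\sqrt n)$. So $k(\zeta x,z)$ and its $z$-gradient are bounded by $e^{Cn}$, where $C$ depends only on $t$. By Cauchy's estimates, their degree-$\ell$ Taylor polynomials in $x$ have error at most $2^{-\ell}e^{Cn}$ on the ball $\{|x|\le\sqrt n\}$.

Take $\ell=jn$, for an integer $j$ to be chosen, and let $\eta=2^{-j-2}$. The ball contains an $\eta\sqrt n$-separated set of at least $\eta^{-n}$ points. The space of polynomials of degree at most $\ell$ has dimension at most $2^{n+\ell}<\eta^{-n}$. So some nonzero signed measure on this set annihilates all such polynomials. Its normalized positive and negative parts $q^\pm$ have equal moments up to degree $\ell$, and their supports are at least $\eta\sqrt n$ apart.

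Set $p^\pm=\frac12(\gamma_1+q^\pm)$. Their second moments are at most $n$. Kantorovich duality gives

$$
W_2(p^+,p^-)\ge W_1(p^+,p^-)=\tfrac12W_1(q^+,q^-)\ge\tfrac12\eta\sqrt n .
$$

The level-$t$ scores differ by $\nabla\log h^+-\nabla\log h^-$, where $h^\pm=1+\int k(x,\cdot)\,q^\pm(dx)\ge1$. By moment matching, $|h^+-h^-|$ and $|\nabla h^+-\nabla h^-|$ are at most $2^{1-\ell}e^{Cn}$. Also $|\nabla h^\pm|\le e^{Cn}$. So the scores differ by at most $2^{2-\ell}e^{2Cn}$. This is at most $e^{-n}$ once $j$ is large enough in terms of $t$. ∎
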